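# Good-Turing Estimation and Bayesian Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Good-Turing estimators are accurate for every distribution and are usually contrasted with Bayesian smoothing. We ask whether a Bayesian with one fixed prior can reproduce them. For the missing mass, an explicit prior does so to within $2/m$ on every sample of every size $m$. This has an unavoidable cost: any prior that agrees asymptotically with the estimate on all samples gives vanishing probability to words seen once, on samples where those words carry a constant fraction of the mass. The cost disappears if agreement is required only with high probability. A single prior then matches all the Good-Turing estimators at the optimal order $m^{-1/2}$, for all distributions and sample sizes, apart from an iterated logarithm for the missing mass. The proof rests on a bound for these estimators that holds at all sample sizes simultaneously.

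## 1 INTRODUCTION

A language model must divide its probability among words it has seen often, words it has seen once, and words it has never seen. One way to do this is to choose a prior and compute a posterior. Another is to use the Good-Turing estimators (Good 1953). McAllester and Schapire (2003) call the Good-Turing estimate of the missing mass "fundamentally non-Bayesian", because it converges rapidly whatever the source. They also stress the practical value of parameters learned from a single occurrence.

We ask whether the first property really separates the two methods. Can one prior, chosen without knowing the source or the sample size, give the Good-Turing numbers and their guarantees? The answer turns out to depend on the words seen once.

Section 2 defines the problem and reviews earlier Bayesian work. Section 3 gives a prior whose probability of a new word is within $2/m$ of the Good-Turing estimate on every sample. This prior, however, treats almost all one-count words as noise.

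Section 4 shows that the defect cannot be repaired. We prove an inequality, valid for all priors and tight up to a logarithm, that bounds the probability of the one-count words by the prior's largest departure from the Good-Turing estimate. In this sense the estimate is incompatible with a Bayesian use of one-count parameters.

Section 5 shows that the conflict can be confined to samples that are unlikely under every source. One prior has distribution-free guarantees for the masses of all counts, and such a prior exists arbitrarily close to any given one. The main step is to show that, for positive counts, making the Good-Turing bounds simultaneous in the sample size costs only a constant factor.

## 2 BAYESIAN PREDICTORS IN GENERAL

The Good-Turing estimators ignore the spelling of words, and we ask the same of a Bayesian. The *pattern* of a sample records which positions contain equal words. A *source* is a sequence $P=(p_1,p_2,\ldots)$ with $p_1\ge p_2\ge\cdots\ge0$ and $\sum_i p_i\le1$. Each independent draw is word $i$ with probability $p_i$. With the remaining probability, called *dust*, it is a word of probability zero that never recurs. Distributions on a countable vocabulary are the sources without dust.

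For a sample $S$ of size $m$, let $n_k$ be the number of words of count $k\ge1$, and let $M_k$ be their total probability. The missing mass is $M_0=1-\sum_{k\ge1}M_k$. The Good-Turing estimate of $M_k$ is

$$G_k\equiv\frac{(k+1)n_{k+1}}m.$$

A *prior* $\pi$ is a probability distribution on sources. By Kingman's theorem, these priors generate exactly the exchangeable laws for the pattern of an infinite sequence (Kingman 1978). We write $\pi(S)$ for the probability of the pattern of $S$. It depends only on the multiset of counts. The Bayesian estimate of $M_k$ is

$$B_k\equiv \mathrm E_\pi[M_k\mid S],$$

where conditioning on $S$ always means conditioning on its pattern. This is the predictive probability that the next word has count $k$ in $S$. We call $\pi$ *regular* if $\pi(S)>0$ for all $S$, so that $B_k$ is always defined.

Bayesian estimates of these masses have been studied extensively; see Balocchi, Favaro and Naulet (2022). Teh (2006) relates Pitman-Yor priors to Kneser-Ney smoothing. Favaro, Nipoti and Teh (2016) show that the Pitman-Yor estimates are asymptotically equivalent to smoothed Good-Turing estimates when the source is itself drawn from that prior. We know of no earlier distribution-free Chernoff-like guarantee for the estimates $B_k$ of a fixed prior.

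## 3 A PRIOR FOR $G_0$

Fix $\theta>0$. Draw $u\in[0,1]$ with density $\theta u^{\theta-1}$. Independently draw the ranked weights $q_i$ of a Dirichlet process with parameter $\theta$, and set $p_i=uq_i$. Call this prior $\pi_\theta$. For $\theta=1$ it interpolates between a Dirichlet process and dust with a uniformly distributed coefficient.

The prior belongs to the contaminated family of Camerlenghi, Corradin and Ongaro (2021). They observe that contamination makes the probability of a new word depend on $n_1$ and lowers the probability of one-count words. Our observation is that these particular parameters give the Good-Turing estimate. Define

$$e_r\equiv\sum_{i=0}^r\frac{\theta^i}{i!},\qquad g_r\equiv\frac{\theta^r}{r!\,e_r}\in(0,1].$$

**Theorem 1** *The prior $\pi_\theta$ is regular, and on every sample*

$$B_0=\frac{n_1+1+\theta g_{n_1}}{m+\theta+1},\qquad B_1=\frac{\theta(1-g_{n_1})}{m+\theta+1},\qquad B_k=\frac{kn_k}{m+\theta+1}\quad(k\ge2).$$

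*In particular, $|B_0-G_0|\le(\theta+1)/m$.*

**Proof:** By the sampling formula of Ewens (1972), a pattern of $N$ draws from the Dirichlet process with counts $c_1,\ldots,c_d$ has probability

$$\frac{\theta^d\,\Gamma(\theta)}{\Gamma(\theta+N)}\prod_j(c_j-1)!.$$

Suppose $S$ has $r$ one-count words and $d$ repeated words with counts $c_1,\ldots,c_d$. Summing over the number $i$ of one-count words that are not dust gives

$$\begin{aligned}
\pi_\theta(S)&=\prod_j(c_j-1)!\,\sum_{i=0}^r\binom ri\frac{\theta^{d+i}\,\Gamma(\theta)}{\Gamma(\theta+m-r+i)}\int_0^1\theta u^{\theta+m-r+i-1}(1-u)^{r-i}\,du\\
&=\frac{\Gamma(\theta+1)}{\Gamma(\theta+m+1)}\;r!\,e_r\,\theta^d\prod_j(c_j-1)!.
\end{aligned}$$

The three formulas follow by taking ratios, using $(r+1)e_{r+1}/e_r=r+1+\theta g_r$ and $e_{r-1}/e_r=1-g_r$. Finally,

$$B_0-G_0=\frac{(1+\theta g_r)-(\theta+1)r/m}{m+\theta+1},$$

and both terms of the numerator lie in $[0,\theta+1]$. □

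Every confidence bound for $G_0$, including those of McAllester and Schapire (2000), therefore holds for the posterior mean under $\pi_1$ with $2/m$ added. But this prior has $B_1\le1/m$, however many one-count words there are.

## 4 THE COST FOR ONE-COUNT WORDS

We now show that a similar defect occurs in every prior that stays close to $G_0$.

**Theorem 2** *Let $\pi$ be regular and let $h\ge1$ be an integer. Suppose that $|B_0-G_0|\le h/N$ on every sample of every size $N\le2m$. Then on every sample of size $m$,*

$$n_2B_1\le53\,h\ln\left(e+\frac{n_1}h\right).$$

In particular, suppose that the largest value of $|B_0-G_0|$ over samples of size $m$ tends to zero, at any rate. We can then take $h=o(m)$, and so

$$\max_{|S|=m}\,G_1B_1\longrightarrow0.$$

This affects ordinary samples. For $m$ draws from the uniform distribution on $m$ words, both $G_1$ and $M_1$ tend to $1/e$ in probability, so $B_1$ tends to zero. However the predictor divides $B_0$ among unseen words, its cross-entropy exceeds the entropy of the source by at least $M_1\ln(1/B_1)-\ln2$ nats. This excess tends to infinity.

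The theorem is tight up to the logarithm when $n_2$ is proportional to $m$. For $h\ge2$, the prior $\pi_{h-1}$ satisfies its hypothesis. Since $g_r\le\theta/r$, that prior has $B_1\ge h/(6m)$ whenever $n_1\ge2h$.

To prove the theorem, fix $S$. We may assume $n_2\ge1$. Let $Q_j$ be the predictive probability that the next $j$ draws are $j$ different one-count words of $S$. We bound $Q_j$ from both sides using two lemmas.

**Lemma 3** *For any regular prior and any sample with $n_2\ge1$, the true probability $X$ of a given one-count word satisfies*

$$n_2\,\mathrm E[X^2\mid S]\le \mathrm E[X\mid S]\le\frac1{n_2}.$$

**Lemma 4** *Under the hypothesis of Theorem 2, for $1\le j\le n_1-2h$,*

$$Q_j\le\left(\frac{9h}{n_2}\right)^j\left(\frac{n_1}h\right)^{2h}.$$

**Proof of Theorem 2:** Put $L=\ln(e+n_1/h)$ and $j=\lceil2hL\rceil\le3hL$. If $n_1<j+2h$, Lemma 3 gives $n_2B_1\le n_1\le5hL$. Otherwise Lemma 4 gives $Q_j^{1/j}\le9eh/n_2\le25h/n_2$.

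Let $X_1,\ldots,X_{n_1}$ be the probabilities of the one-count words, and let $T$ be their sum with the $j$ largest omitted. At each of the next $j$ draws, the one-count words not yet redrawn have mass at least $T$. Hence

$$Q_j\ge \mathrm E[T^j\mid S]\ge \mathrm E[T\mid S]^j.$$

The omitted terms sum to at most $(j\sum_iX_i^2)^{1/2}$. By Jensen's inequality and Lemma 3,

$$\mathrm E[T\mid S]\ge B_1-\sqrt{\frac{jB_1}{n_2}}\ge\frac{B_1}2-\frac j{2n_2}.$$

Thus $n_2B_1\le j+50h\le53hL$. □

**Proof of Lemma 3:** Let $v$ be the one-count word, and let $w$ be a two-count word with true probability $Y$. Whether the next two draws are $(v,v)$ or $(v,w)$, the two words end with counts $2$ and $3$ in some order. These continuations are therefore equally likely, which says that $\mathrm E[X^2\mid S]=\mathrm E[XY\mid S]$. Summing over $w$ gives

$$n_2\,\mathrm E[X^2\mid S]=\mathrm E[XM_2\mid S]\le \mathrm E[X\mid S].$$

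The second inequality follows because $\mathrm E[X\mid S]^2\le \mathrm E[X^2\mid S]$. □

**Proof of Lemma 4:** Exchangeability allows us to present the words in any order. We choose an order in which the $j$ words that will recur arrive early, when there are few one-count words and a new word must be considered unlikely.

Put $r=n_1$ and $s=m-r$. Delete all one-count words from $S$, then add $a$ new words once each and $b$ new words twice each. Let $f(a,b)$ be the probability of the resulting pattern. For $s+a+2b\le2m$, the hypothesis and Lemma 3 give

$$\frac{a-h}{s+a+2b}\le\frac{f(a+1,b)}{f(a,b)}\le\frac{a+h}{s+a+2b},\qquad \frac{f(a,b+1)}{f(a+1,b)}\le\frac1{n_2}.$$

All samples below have size at most $m+j\le2m$. Starting at $(2h,0)$, add $j$ two-count words and then the remaining one-count words. This gives

$$\frac{f(r-j,j)}{f(2h,0)}\le\prod_{b=0}^{j-1}\frac{3h/n_2}{s+2h+2b}\ \prod_{a=2h}^{r-j-1}\frac{a+h}{s+a+2j}.\tag1$$

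Adding only one-count words gives

$$\frac{f(r,0)}{f(2h,0)}\ge\prod_{a=2h}^{r-1}\frac{a-h}{s+a}.\tag2$$

Each right side has $r-2h$ factors. Taken in order, each denominator in (1) is at least the corresponding denominator in (2). Since $Q_j=r(r-1)\cdots(r-j+1)f(r-j,j)/f(r,0)$, we get

$$Q_j\le\left(\frac{3h}{n_2}\right)^j\ \prod_{a=2h}^{r-j-1}\frac{a+h}{a-h}\ \prod_{a=r-j}^{r-1}\frac{a+1}{a-h}.$$

The first product telescopes to $\prod_{i=0}^{2h-1}(r-j-h+i)/(h+i)$, which is at most $(r/h)^{2h}$. Each factor of the second product is at most $3$, because $a\ge2h$. □

## 5 A PRIOR FOR ALL THE GOOD-TURING ESTIMATORS

The last proof uses samples with many two-count words and almost no one-count words. No source is likely to produce such a sample. If we allow disagreement on unlikely samples, a single prior can follow all the estimators.

Consider one infinite sequence of draws, and evaluate $M_k$, $G_k$ and $B_k$ on its prefix $S^m$ of length $m$. For $L\ge1$ define

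$$\epsilon_{k,m}(L)\equiv(k+1)^{1/4}\sqrt{\frac{L+\ell}m}+\frac{(k+1)(L+\ell)}m,\qquad
\ell=\begin{cases}\ln(k+1)&k\ge1,\\ \ln\ln(3m)&k=0.\end{cases}$$

**Theorem 5** *There are a regular prior $\pi$ and an absolute constant $C$ with the following property. For every source and every $L\ge1$, with probability at least $1-e^{-L}$,*

$$|B_k-G_k|+|B_k-M_k|\le C\epsilon_{k,m}(L)\qquad\text{for all }m\ge1,\ k\ge0.$$

*Moreover, given any prior $\nu$ and any $\eta\in(0,1]$, we can require $\pi\ge(1-\eta)\nu$ if $\epsilon_{k,m}(L)$ is replaced by $\epsilon_{k,m}(L+\ln(1/\eta))$.*

For fixed $k\ge1$ and small $\delta$, the error is thus $O(\sqrt{\ln(1/\delta)/m})$ at confidence $1-\delta$. By the last clause, a Pitman-Yor prior, for example, acquires this guarantee after one percent of its mass is moved.

We obtain the prior as a fixed point. This device is not new. It underlies Levin's neutral measure (Levin 1976) and the priors with frequentist coverage of Müller and Norets (2016) and Duanmu, Roy and Smith (2020). The latter priors are constructed for a given experiment, whereas ours must serve all sample sizes. A union bound over sample sizes would introduce a factor growing with $m$. The following theorem avoids that factor for every positive count.

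**Theorem 6** *There is an absolute constant $C_0$ such that, for every source and every $L\ge1$, with probability at least $1-e^{-L}$,*

$$|G_k-M_k|\le C_0\epsilon_{k,m}(L)\qquad\text{for all }m\ge1,\ k\ge0.$$

**Proof:** This is proved in the appendix. □

For one sample size at a time, McAllester and Schapire (2000) give the order $(k+1+\ln(m/\delta))\sqrt{\ln(2/\delta)/m}$. Drukh and Mansour (2005) improve this to $k^{1/4}/\sqrt m+k/m$ up to logarithmic factors. For $k\ge1$, Theorem 6 covers all sample sizes at once and contains no logarithm of $m$. The reason is that a word keeps a given positive count for only a bounded expected time on the scale of $\ln m$.

For $k=0$ the iterated logarithm is necessary in both theorems. If the source has one word of probability $1/2$ and the rest is dust, then $G_0-M_0$ is eventually the centered frequency of heads for a fair coin.

We now derive Theorem 5. For a sample $S$ of size $m$ and a vector $x=(x_0,\ldots,x_m)$, let $D(S,x)$ be the least $L\ge1$ such that $|x_k-G_k|\le C_0\epsilon_{k,m}(L)$ for all $k\le m$. (For $k>m$, each of $M_k$, $G_k$ and $B_k$ is zero.) Each $\epsilon_{k,m}$ is continuous, increasing, unbounded and concave. Hence $D(S,x)$ is continuous and convex in $x$. Write $M$ and $B$ for the vectors of true and estimated masses. For a regular prior $\pi$ and an integer $R$, define

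$$F_R(P,\pi)\equiv \mathrm E_P\left[\max_{m\le R}e^{D(S^m,B)/2}\right].$$

Here $B$ is computed from $\pi$, while the sample is drawn from $P$.

**Lemma 7** *Every regular prior satisfies $\int F_R(P,\pi)\,d\pi(P)\le10$.*

**Proof:** Let $\Lambda=\sup_mD(S^m,M)$. Theorem 6 gives $\mathrm E_P[e^{\Lambda/2}]\le e^{1/2}+e^{-1/2}<5/2$ for every $P$. Now draw $P$ from $\pi$. By Jensen's inequality,

$$e^{D(S^m,B)/4}\le \mathrm E_\pi[e^{\Lambda/4}\mid S^m].$$

The right side is a martingale in $m$. By Doob's inequality, the expected square of its maximum is at most $4\,\mathrm E_\pi[e^{\Lambda/2}]\le10$. □

The next lemma is a standard case of Fan's minimax inequality (Fan 1972).

**Lemma 8** *Let $f_1,\ldots,f_J$ be continuous functions on the probability simplex in $\mathbb R^J$. If $\sum_j\rho_jf_j(\rho)\le c$ for every $\rho$, then some $\rho$ has $f_j(\rho)\le c$ for all $j$.*

**Proof:** Put $d_j=\max(f_j(\rho)-c,0)$. By Brouwer's theorem, the map $\rho_j\mapsto(\rho_j+d_j)/(1+\sum_id_i)$ has a fixed point. There $d_j=\rho_j\sum_id_i$. If the sum were positive, we would have $f_j(\rho)>c$ whenever $\rho_j>0$, contrary to the hypothesis. □

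**Proof of Theorem 5:** The sources form a compact metrizable space under coordinatewise convergence, so the priors are weakly compact. The probability of a pattern is continuous in the source. Indeed, by inclusion-exclusion it is a polynomial in the sums $\sum_ip_i^j$ for $j\ge2$, and these series converge uniformly because $p_i\le1/i$.

For any prior $\rho$, set

$$\pi^\rho=(1-\eta)\nu+\frac\eta2\pi_1+\frac\eta2\rho.$$

This prior is regular by Theorem 1. Its estimates are sums of ratios of pattern probabilities, so $F_R(P,\pi^\rho)$ is continuous in $\rho$. Since $\rho\le(2/\eta)\pi^\rho$, Lemma 7 gives

$$\int F_R(P,\pi^\rho)\,d\rho(P)\le\frac{20}\eta.$$

Consider the closed sets $\{\rho:F_R(P,\pi^\rho)\le20/\eta\}$, indexed by $P$ and $R$. Any finitely many of them intersect: take the largest $R$ and apply Lemma 8 to priors supported on the finitely many sources involved. By compactness, one $\rho$ belongs to all of them.

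For the corresponding prior $\pi^\rho$, monotone convergence gives

$$\mathrm E_P\left[\sup_me^{D(S^m,B)/2}\right]\le\frac{20}\eta\qquad\text{for every }P.$$

By Markov's inequality, $\sup_mD(S^m,B)\le2L+2\ln(40/\eta)$ except with probability $e^{-L}/2$. This bounds $|B_k-G_k|$. Theorem 6, applied with $L+1$, bounds $|G_k-M_k|$ except with probability $e^{-L}/2$. The result follows from the triangle inequality and from $\epsilon_{k,m}(aL)\le a\epsilon_{k,m}(L)$ for $a\ge1$. The first assertion is the case $\eta=1$. □

Theorem 1 gave agreement of order $1/m$ for $G_0$ alone. For the whole family, the order $m^{-1/2}$ cannot be improved.

**Theorem 9** *There is $c>0$ such that, for all large $m$ and every regular prior, a sample of $m$ draws from the uniform distribution on $m$ words satisfies*

$$|B_1-G_1|+|B_2-G_2|\ge\frac c{\sqrt m}$$

*with probability at least $1/3$.*

**Proof:** Take a one-count word and a two-count word. Redrawing the first gives counts $(2,2)$, and redrawing the second gives $(1,3)$. Fix the source and the identities of all other words in the sample. Summing over pairs of unused words, we have $\sum_{i\ne j}p_i^2p_j^2\le\sum_{i\ne j}p_ip_j^3$. Dust contributes only to the second continuation. Thus every prior satisfies $n_2B_1\le n_1B_2$, and so

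$$m\bigl(|B_1-G_1|+|B_2-G_2|\bigr)\ge n_2G_1-n_1G_2=\frac{2n_2^2-3n_1n_3}m.$$

For this source, the variables $(n_k-m/(e\,k!))/\sqrt m$, $k=1,2,3$, converge jointly to a nondegenerate centered normal law (Kolchin, Sevast'yanov and Chistyakov 1978). The polynomial $2y^2-3xz$ vanishes at $e^{-1}(1,1/2,1/6)$ and has nonzero gradient there. Hence $(2n_2^2-3n_1n_3)/m^{3/2}$ has a nondegenerate centered normal limit, which proves the claim. □

## 6 CONCLUSIONS: GUARANTEES AND FORMULAS

The distribution-free accuracy of the Good-Turing estimators does not separate them from Bayesian methods. A single prior can have it, and a simple prior can even follow the missing-mass formula on every sample. What a Bayesian cannot do is follow that formula on every sample and also give one-count words their proper mass.

Two questions remain open. The prior of Theorem 5 is not explicit, and we do not know whether one can be chosen with efficiently computable predictions. Also, if the guarantee is required for only one sample size at a time, Theorem 1 removes the iterated logarithm for the missing mass. We do not know whether a single prior can do this while retaining the bounds for positive counts.

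## A PROOF OF THEOREM 6

We use three standard tools: Poisson embedding, symmetrization, and Lévy's inequality. The last says that, for independent symmetric summands, the largest absolute partial sum has tail probabilities at most twice those of the absolute full sum.

Put $\phi(x)=\cosh x-1$. This function is even and convex. It satisfies $\phi(ax)\le a\phi(x)$ for $0\le a\le1$, and $\phi(x)\le x^2e^{|x|}/2$.

**Lemma 10** *Let $I_w=[\alpha_w,\beta_w)$ be finitely many independent random intervals, let $I$ be a fixed interval, and let $q_w=\Pr[I_w\cap I\ne\emptyset]$. For constants $a_w\ge0$ put*

$$Z=\sup_{t\in I}\left|\sum_wa_w\bigl(\mathbf 1[t\in I_w]-\Pr[t\in I_w]\bigr)\right|.$$

*Then for $\lambda>0$,*

$$\mathrm E[\phi(\lambda Z/4)]\le2\left(\exp\Bigl(\sum_wq_w\phi(\lambda a_w)\Bigr)-1\right).$$

**Proof:** Let $\sigma_w$ be independent uniform signs. By symmetrization, the left side is at most

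$$\mathrm E\left[\phi\Bigl(\frac\lambda2\sup_{t\in I}\Bigl|\sum_w\sigma_wa_w\mathbf 1[t\in I_w]\Bigr|\Bigr)\right].$$

Condition on the intervals, and restrict the sum to the set $W$ of those meeting $I$. Writing $\mathbf 1[t\in I_w]=\mathbf 1[\alpha_w\le t]-\mathbf 1[\beta_w\le t]$ expresses it as a difference of partial sums in two fixed orders. Convexity and Lévy's inequality bound the conditional expectation by

$$2\,\mathrm E_\sigma\left[\phi\Bigl(\lambda\sum_{w\in W}\sigma_wa_w\Bigr)\right]=2\Bigl(\prod_{w\in W}\cosh(\lambda a_w)-1\Bigr).$$

The product has expectation $\prod_w(1+q_w\phi(\lambda a_w))$, and $1+x\le e^x$ finishes the proof. □

It suffices to prove Theorem 6 for sources with finitely many words and no dust. Given any source, keep its $J$ most probable words and divide the remaining mass equally among $J$ new words. Couple the two samples so that they agree on the retained words. Every other word has probability at most $1/J$. Except with probability $R^2/J$, none of those words repeats in the first $R$ draws of either sample. On this event, for $m\le R$, the estimates $G_k$ agree and the masses $M_k$ differ by at most $R/J$. Let $J\to\infty$ and then $R\to\infty$.

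Now let the draws arrive according to a Poisson process $N(t)$ of rate one. The counts of the words are then independent Poisson processes. Fix $k$, put $K=k+1$, and define

$$\psi_i(x)=\frac{e^{-x}x^i}{i!},\qquad\mu_i(t)=\sum_wp_w\psi_i(tp_w),$$

$$A(t)=Kn_K(t)-t\mu_k(t),\qquad U(t)=M_k(t)-\mu_k(t).$$

Both $A(t)$ and $U(t)$ have mean zero. At the time $t$ of the $m$th draw,

$$m(G_k-M_k)=A(t)-mU(t)-(N(t)-t)\mu_k(t).\tag3$$

Put $\lambda_0=1/(2K)$ and

$$b_T=\sqrt K\,\max\{\mu_k(T),\ \mu_K((1-\lambda_0)T)\}.$$

Stirling's inequality gives $\psi_i\le(i+1)^{-1/2}$, so $b_T\le1$. The factor $b_T$ in the next lemma is what will make the failure probabilities summable over time.

**Lemma 11** *Let $T>0$ and $L\ge1$. Except with probability $24b_Te^{-L}$, each of*

$$|A(t)|,\qquad T|U(t)|,\qquad |N(t)-t|\,\mu_k(t)$$

*is at most $20\max\{K^{1/4}\sqrt{TL},\,2KL\}$ throughout $I=[T,(1+1/K)T]$.*

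**Proof:** We show that each of the three suprema $Z$ satisfies

$$\mathrm E[\phi(\lambda Z/4)]\le2b_T\exp(4\lambda^2\sqrt K\,T)\qquad(0<\lambda\le\lambda_0).\tag4$$

Write $x_w=Tp_w$. For $i\in\{k,K\}$, the times at which word $w$ has count $i$ form an interval. The probability $q_w$ that this interval meets $I$ is at most

$$\psi_i(x_w)+\int_{x_w}^{(1+1/K)x_w}\psi_{i-1}(y)\,dy\le(1+1/K)^i\psi_i(x_w)\le e\,\psi_i(x_w),$$

where the integral is absent for $i=0$.

For $A$, apply Lemma 10 with $i=K$ and $a_w=K$. Since $\lambda K\le1/2$,

$$\sum_wq_w\phi(\lambda K)\le e\lambda^2K^2\sum_w\psi_K(x_w)=e\lambda^2KT\mu_k(T).$$

For $TU$, apply it with $i=k$ and $a_w=x_w$. We have

$$xe^{\lambda_0x}\psi_k(x)=K(1-\lambda_0)^{-K}\psi_K((1-\lambda_0)x)\le2K\psi_K((1-\lambda_0)x),$$

and therefore

$$\sum_wq_w\phi(\lambda x_w)\le e\lambda^2KT\mu_K((1-\lambda_0)T).$$

Both sums are at most $4b_T\lambda^2\sqrt K\,T$. Since $e^{by}-1\le b(e^y-1)$ for $0\le b\le1$, this proves (4) in the first two cases.

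For the third, note that $\mu_k(t)\le e\mu_k(T)\le4b_T$ on $I$. Hence $\phi(\lambda Z/4)\le b_T\,\phi(\lambda Z')$, where $Z'=\sup_{t\le2T}|N(t)-t|$. Let $N'$ be an independent copy of $N$. Jensen's and Lévy's inequalities give

$$\mathrm E[\phi(\lambda Z')]\le2\,\mathrm E\bigl[\phi\bigl(\lambda(N(2T)-N'(2T))\bigr)\bigr]=2(e^{4T\phi(\lambda)}-1)\le2e^{4\lambda^2T}.$$

This proves (4) in the third case.

Finally take $\lambda=\min\{K^{-1/4}\sqrt{L/T},\,\lambda_0\}$. Markov's inequality gives

$$\Pr[Z>20L/\lambda]\le\frac{2b_Te^{4L}}{\phi(5L)}\le8b_Te^{-L}.$$

A union bound over the three suprema completes the proof. □

**Proof of Theorem 6:** Cover $[1,\infty)$ by the intervals of Lemma 11 with $T=(1+1/K)^s$, $s=0,1,\ldots$.

Suppose $k\ge1$ and $i\in\{k,K\}$. The function $y\mapsto\psi_i(e^y)$ is unimodal, is at most one, and has integral $1/i$. Its sum over any grid of spacing $\ln(1+1/K)\ge1/(2K)$ is therefore at most $1+2K/i\le5$. Averaging over words gives

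$$\sum_Tb_T\le10\sqrt K.\tag5$$

Apply Lemma 11 with $L'=L+3\ln K$ in every interval. By (5), the total failure probability over all $k\ge1$ is at most

$$240e^{-L}\sum_{K\ge2}K^{-5/2}\le90e^{-L}.$$

For $k=0$, use $b_T\le1$ and take $L'=L+2\ln(s+1)$ in interval $s$. This contributes at most $40e^{-L}$.

The processes $e^{N(t)-(e-1)t}$ and $e^{-N(t)+(1-1/e)t}$ are nonnegative martingales of mean one. Their maximal inequalities show that, except with probability $2e^{-L}$,

$$t/2-L\le N(t)\le2t+L\qquad\text{for all }t.$$

Assume that none of these failures occurs. This has probability at least $1-e^{5-L}$.

If $m\ge4L$, the time $t$ of the $m$th draw satisfies $1\le3m/8\le t\le3m$. It therefore lies in an interval with $m/6\le T\le3m$. Equation (3) and Lemma 11 give

$$m|G_k-M_k|\le160\max\{K^{1/4}\sqrt{3mL'},\ 2KL'\}.$$

For $k\ge1$ we have $L'\le3(L+\ell)$. For $k=0$ we have $2^s\le3m$, so $s+1\le3\ln(3m)$ and $L'\le4(L+\ell)$. Thus $|G_k-M_k|$ is at most an absolute constant times $\epsilon_{k,m}(L)$.

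If $m<4L$, the same conclusion follows from $|G_k-M_k|\le1$. Replacing $L$ by $L+5\le6L$ completes the proof. □
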